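# Nonlinear Independent Vector Analysis: For Non-Degenerate Views, Repeated Gaussian Factors Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent vector analysis (IVA) describes several views by components that are independent of one another but dependent across views. We determine when this description is unique if each view is an unknown measurable mixture from which its components can be recovered. The views are assumed non-degenerate: their joint law has a density with respect to the product of the marginals, and no nonconstant function of one view is determined by the others. The results concern the *shared parts* of the components, that is, their minimal sufficient statistics for the other views.

We prove that a decomposition has a common refinement with every other decomposition if and only if no two of its components contain the same Gaussian factor. The components may be discrete, continuous or multidimensional. For regular scalar components, such as those with positive locally Lipschitz densities, this yields a necessary and sufficient condition for identifiability up to permutation and coordinatewise bijections. It is the known local condition for linear IVA, read up to coordinatewise changes of variables. Under this condition, identification is also stable in total variation. The proof constructs, from the observed law alone, features in which all decompositions become linear at once.

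## 1 Introduction

When several subjects watch the same film, their brain recordings are different views of related neural activity. Each subject expresses that activity through a different anatomy, so each view must be unmixed separately. The recovered components can be interpreted only if the distribution of the data determines them.

Independent vector analysis [2] is a general model for this situation. It requires distinct components to be independent and leaves the dependence of each component across views unrestricted. For linear mixing, exact conditions are known for global identifiability in the Gaussian case [3] and for local identifiability in general [4]. Richard et al. [1] pointed out this gap and closed it for Shared ICA (ShICA), in which each component is a common response plus Gaussian noise. With at least three views, ShICA is identifiable exactly when no two Gaussian responses have the same noise variances in every view.

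Nonlinear mixing is less well understood. A single view is not identifiable [6]. Dependence across views or across time can restore identifiability [7, 8, 9, 10], but these theorems give sufficient conditions, stated through derivatives of log-densities, and they assume smooth mixing.

We show that the obstruction found in ShICA, a Gaussian structure that occurs twice, is the only one under much weaker assumptions. For non-degenerate views, it accounts for every failure of two decompositions to have a common refinement. The mixing need not be continuous. Each view may also contain private noise of any dimension, provided that its components remain recoverable.

The conclusions concern what a component shares with the other views. Variation that is private to one view cannot in general be separated under nonlinear mixing.

Section 2 states the structure theorem and the exact identifiability condition for regular scalar components. Section 3 explains the proof: an eigenvalue problem followed by successive regressions turns the nonlinear problem into a linear one. Section 4 proves stability. After discussing earlier work in Section 5, we apply the results in Section 6 to ShICA, to stationary time series and to linear IVA.

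## 2 Nonlinear IVA: a multi-view model with an exact identifiability theory

**Notation.** Random variables take values in standard Borel spaces. We write $u\preceq v$ if $u$ is almost surely a measurable function of $v$, and $u\equiv v$ if also $v\preceq u$. A variable is *trivial* if it is almost surely constant. A family of real variables is *Gaussian* if every finite subfamily is jointly Gaussian. Sequences may be empty, finite or countable.

There are $m\ge2$ views $x=(x_1,\dots,x_m)$, and $x_{-i}$ collects all views except the $i$-th. For an array $(s_{ij})$, the row $s_i=(s_{ij})_j$ belongs to view $i$ and the column $s^j=(s_{ij})_i$ is component $j$. We write $s^j_{-i}$ for that column without its $i$-th entry. The *density ratio* of a pair is the density of its law with respect to the product of its two marginals.

**Model definition.** We consider

$$x_i=f_i(s_i,\xi_i),\qquad i=1,\dots,m. \tag{1}$$

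The components $s^1,\dots,s^p$ and the private noises $\xi_1,\dots,\xi_m$ are mutually independent. The $f_i$ are unknown measurable maps such that $s_i\preceq x_i$, which holds for instance when $f_i$ is injective. Only the following properties of (1) matter.

**Definition 1.** A *decomposition* of $x$ is a finite array $s_{ij}\preceq x_i$ whose columns are independent and such that, for every $i$, $x_i$ and $x_{-i}$ are conditionally independent given $s_i$.

A decomposition may thus reduce the dimension of a view, as long as it loses no information about the other views.

The *shared part* $\bar s_{ij}$ is the conditional law of $s^j_{-i}$ given $s_{ij}$, regarded as a random variable. It is the minimal sufficient statistic of $s_{ij}$ for the other views. We define $\bar x_i$ in the same way. If different values of $s_{ij}$ give different conditional laws, as in ShICA, then $\bar s_{ij}\equiv s_{ij}$. For the Laplace density proportional to $\exp(-\|s^j\|)$, the signs are private and $\bar s_{ij}\equiv|s_{ij}|$.

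**Assumption 1 (Non-degenerate views).**

- (a) The law of $x$ is absolutely continuous with respect to the product of its $m$ marginals.
- (b) For every $i$, any $u$ with $u\preceq x_i$ and $u\preceq x_{-i}$ is trivial.

This assumption holds for $x$ if and only if it holds for every component (Lemma 1), so it places no restriction on the mixing. It is satisfied whenever each component has a positive density with respect to a product measure.

**Identifiability.** A component may itself be a bundle of smaller ones. Uniqueness must therefore mean that two decompositions are groupings of the same pieces. We say that $s$ and $s'$, with $p$ and $q$ components, have a *common refinement* if there are mutually independent families $z^{jl}=(z_{ijl})_i$ with

$$\bar s_{ij}\equiv(z_{ijl})_{l\le q},\qquad \bar s'_{il}\equiv(z_{ijl})_{j\le p}\qquad\text{for all } i,j,l.$$

A family $u=(u_i)_i$ is a *factor* of component $j$ if there is a family $v=(v_i)_i$, independent of $u$, with $\bar s_{ij}\equiv(u_i,v_i)$ for every $i$. It is a *Gaussian factor* if the $u_i$ are sequences of real variables that together form a Gaussian family. A decomposition has *Gaussian twins* if two different components have nontrivial Gaussian factors with the same law.

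**Theorem 1 (Structure of all decompositions).** *Let $x$ satisfy Assumption 1 and let $s$ be a decomposition of $x$.*

*(a) For every decomposition $s'$ of $x$, there are variables $z_{ijl}$ and sequences $g_{ij},g'_{il}$ of real variables such that*

$$\bar s_{ij}\equiv\big(g_{ij},(z_{ijl})_l\big),\qquad \bar s'_{il}\equiv\big(g'_{il},(z_{ijl})_j\big).$$

*The family $g=(g_{ij})_{i,j}$ is Gaussian. It and the families $z^{jl}$ are mutually independent. In every view, the entries of $(g_{ij})_j$ and of $(g'_{il})_l$ have the same linear span.*

*(b) The decomposition $s$ has a common refinement with every decomposition of $x$ if and only if it has no Gaussian twins.*

Appendix A.1 contains the proof. Part (a) is a nonlinear counterpart of the Darmois–Skitovich theorem that underlies ICA [12]. Whatever two decompositions mix, as opposed to regroup, is Gaussian and is mixed linearly.

A real variable can encode several others through its digits. To conclude that scalar components do not split further, we need a little regularity. Call a pair $(t,Y)$, with $t$ real, *regular* if one of the following holds.

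- **(R1)** It takes values in a finite product of open intervals, on which it has a positive, locally Lipschitz density.
- **(R2)** The variable $t$ takes values in an open interval, on which it has an almost everywhere positive density. For every measurable $B$, $\mathbb P(Y\in B\mid t)$ has a version that is locally absolutely continuous in $t$.
- **(R3)** The variable $t$ takes at most three values.

Condition (R2) allows the joint density to vanish, and (R3) covers binary sources.

**Assumption 2 (Regular scalar components).** For all $i,j$, the pair $(s_{ij},s^j_{-i})$ is regular and its two members are not independent.

**Assumption 3 (Diversity).** There are no $j\ne k$, nonempty set $\alpha$ of views, and real variables $g_{ij}\equiv\bar s_{ij}$, $g_{ik}\equiv\bar s_{ik}$ ($i\in\alpha$) with both of the following properties:

- $(g_{ij})_{i\in\alpha}$ and $(g_{ik})_{i\in\alpha}$ are Gaussian vectors with the same law;
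- they are independent of $(\bar s_{ij})_{i\notin\alpha}$ and of $(\bar s_{ik})_{i\notin\alpha}$, respectively.

Call component $j$ *connected* if $(\bar s_{ij})_i$ cannot be split into two nonempty independent groups of views. For connected components only $\alpha=\{1,\dots,m\}$ can occur. Assumption 3 then says that no two components become the same Gaussian vector after coordinatewise changes of variables in their shared parts.

**Theorem 2 (Identifiability).** *Under Assumptions 1 and 2, the following are equivalent.*

1. *Assumption 3 holds.*
2. *For every decomposition $s'$ of $x$, with any number $q$ of components, there are maps $\pi_i:\{1,\dots,p\}\to\{1,\dots,q\}$ such that $\bar s'_{il}\equiv(\bar s_{ij})_{j:\,\pi_i(j)=l}$ for all $i,l$.*

*In that case, at most $p$ of the $\bar s'_{il}$ are nontrivial in each view. If $q=p$ and all are nontrivial, each $\pi_i$ is a permutation and $\bar s'_{i,\pi_i(j)}\equiv\bar s_{ij}$. If the components of $s$ are connected, $\pi_i$ does not depend on $i$.*

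See Appendix A.2. The competing decomposition is not assumed to be regular or scalar. The number of components is identified as well. If $x_i\equiv s_i$ and $\bar s_{ij}\equiv s_{ij}$ for all $i,j$, all bars can be removed, and we recover the usual conclusion of nonlinear ICA.

Neither half of Assumption 1 can be omitted from Theorem 1, as Appendix B shows.

**Proposition 1.** *For each of conditions (a) and (b) of Assumption 1, there is a pair of views that satisfies only that condition and has two decompositions with no Gaussian twins and no common refinement.*

## 3 Reduction of nonlinear mixing to linear mixing

The ShICA-J algorithm [1] exploits the fact that a span of eigenvectors can be correct even when the individual eigenvectors mix the components. What remains is a linear problem. We obtain a similar reduction for arbitrary mixing.

### 3.1 Canonical features from an eigenvalue problem

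Let the pair $(X,Y)$ satisfy Assumption 1, with marginals $\mu_X,\mu_Y$ and density ratio $r$. Define

$$(Sh)(a)=\int\sqrt{r(a,y)}\,h(y)\,\mu_Y(dy),\qquad K=SS^*.$$

Nonlinear CCA uses the kernel $r$, whose operator may have neither a discrete spectrum nor a spectral gap. With the square root, $S$ always has Hilbert–Schmidt norm one. We will see that the top eigenvalue of $K$ is simple, with a unit eigenfunction $\psi>0$. Put

$$\tilde\mu=\psi^2\mu_X,\qquad Tf=\frac{K(\psi f)}{\|K\|\,\psi}\quad\text{on } L^2(\tilde\mu).$$

Let $1=\lambda_0>\lambda_1>\cdots$ be the distinct positive eigenvalues of $T$, with eigenspaces $E_0,E_1,\dots$. Let $\mathcal F_n$ be the $\sigma$-algebra generated by $E_0,\dots,E_n$. The *canonical features* of $X$ are the finite-dimensional spaces

$$V_n=\big\{f-\mathbb E_{\tilde\mu}[f\mid\mathcal F_{n-1}]:f\in E_n\big\},\qquad n\ge1, \tag{2}$$

with the inner product of $L^2(\tilde\mu)$. They depend only on the law of $(X,Y)$. Their nonzero elements are nonconstant.

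**Proposition 2 (Linearization).** *Let $(X_j,Y_j)_{j\le p}$ be any decomposition of a pair satisfying Assumption 1. Then each $V_n$ is an orthogonal sum $\bigoplus_jV_{nj}$, where $V_{nj}$ consists of functions of $X_j$. For each $j$, the spaces $(V_{nj})_{n\ge1}$ generate the same $\sigma$-algebra as $\bar X_j$.*

The idea of the proof (Appendix A.3) is as follows. The eigenspaces are spanned by products of eigenfunctions of the components. If a product involves two or more components, each of its factors has a larger eigenvalue and has already appeared. The regression in (2) removes all such products and leaves only sums.

### 3.2 Solving the linear problem

The features need not have finite variance under the original law, and their inner product is not their covariance. We therefore use the following form of the uniqueness theorem for independent subspaces.

**Proposition 3.** *Let $(V_a)_a$ be a countable family of finite-dimensional spaces of real random variables, each with an arbitrary inner product. Suppose that*

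$$V_a=\bigoplus_{j\le p}V_{aj}=\bigoplus_{l\le q}V'_{al}$$

*are orthogonal sums, that the $p$ families $\bigcup_aV_{aj}$ are independent, and that the $q$ families $\bigcup_aV'_{al}$ are independent. Put $H_{ajl}=V_{aj}\cap V'_{al}$, and let $G_a$ be the orthogonal complement of $\bigoplus_{j,l}H_{ajl}$ in $V_a$.*

*(i) We have $V_{aj}=(G_a\cap V_{aj})\oplus\bigoplus_lH_{ajl}$, and likewise for $V'_{al}$. The family $\bigcup_aG_a$ is Gaussian. It and the $pq$ families $\bigcup_aH_{ajl}$ are mutually independent.*

*(ii) If some $G_a\neq0$, there are $j\ne k$, subspaces $D_a\subset G_a\cap V_{aj}$ that are not all zero, and linear isometries $U_a:D_a\to G_a\cap V_{ak}$ such that*

$$\operatorname{Cov}(U_af,U_bf')=\operatorname{Cov}(f,f')\qquad(f\in D_a,\ f'\in D_b).$$

*The family $\bigcup_aD_a$ is independent of $\bigcup_aD_a^\perp$, and the same holds for the spaces $U_aD_a$. Both $D_a$ and $U_a$ are obtained from the two splittings of $V_a$ by a rule that does not depend on $a$.*

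This is proved in Appendix A.4.

## 4 Stability: approximate fits recover the components

Over an unrestricted class of unmixing maps, uniqueness of the exact solution does not by itself control approximate solutions. Here it does, without any Lipschitz bound or compactness assumption on those maps.

**Theorem 3 (Stability).** *Let $x$ have law $\mu$ and a decomposition $s$, and make Assumptions 1–3. Fix $q$. Let $\mu^n\to\mu$ in total variation, where each $\mu^n$ satisfies Assumption 1(a) and has a decomposition with $q$ components given by measurable maps $w^n_{il}$. Put $y^n_{il}=w^n_{il}(x_i)$, with $x\sim\mu$.*

*Then there are maps $\pi_i^n:\{1,\dots,p\}\to\{1,\dots,q\}$ such that, for all $i,j$ and every bounded measurable $\varphi$,*

$$\varphi(\bar s_{ij})-\mathbb E\big[\varphi(\bar s_{ij})\mid y^n_{i,\pi^n_i(j)}\big]\longrightarrow0\quad\text{in } L^2.$$

*Suppose also that $q=p$ and that the law of each $(y^n_{il},x_{-i})$ stays bounded away, in total variation, from the product of its marginals. Then $\pi^n_i$ is a permutation for all large $n$.*

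The proof is given in Appendix A.5. Thus, when fitted models of this kind converge to the true law, each shared part becomes predictable from a single estimated component.

## 5 Related Work

**Linear IVA and ShICA.** Vía et al. [3] settled the Gaussian case, and Lahat and Jutten [5] treated Gaussian subspaces. Anderson et al. [4] derived the general local condition from the Fisher information. Assumption 3 is their condition for i.i.d. samples, applied to shared parts and with scalings replaced by bijections. The global theorem for ShICA [1] is the starting point of this work.

**Nonlinear ICA.** Hyvärinen and Morioka [7] require a nowhere vanishing mixed derivative of the log-density and exclude quasi-Gaussian sources. Gresele et al. [8] treat several views under a rank condition on derivatives. Hälvä et al. [9] and Schell and Oberhauser [10] give sufficient conditions for broad classes of processes. Within the class of Gaussian process sources, Hälvä et al. [11] show that distinct covariance kernels are necessary and sufficient. These works use smooth mixing and scalar components. Theorem 1 requires neither, and Theorem 2 gives an exact condition without fixing a family of source laws.

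**Spectral methods.** The product structure of eigenfunctions appears in Witsenhausen's work on maximal correlation [18], and Singer and Coifman [17] used such structure for nonlinear ICA. Han, Matthes and Shen [20] prove subspace recovery by nonlinear multi-view CCA for Gaussian and related priors. The closest precedent for (2) is the extension of slow feature analysis by Sprekeler, Zito and Wiskott [16], which removes nonlinear functions of sources already found. We apply that idea to whole eigenspaces of the square-root kernel. This allows repeated eigenvalues and does not require a leading eigenfunction to determine a source.

**Unique factorization.** Proposition 3 is a variant of the theorem of Gutch and Theis [13] on independent subspaces. Its proof combines the Hessian method [14] with Harrison's commutativity argument for forms of degree at least three [15]. Theorem 1 resembles McKenzie's refinement theorem for relational structures [22], and also de Rham's theorem [23], in which the flat factor plays the role of our Gaussian factor. Assumption 1(b) says that the Gács–Körner common information [19] vanishes. Models with exactly shared content [21] lie outside it.

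**Limitations.** These are population results. Theorem 3 has no rate, and we provide neither an efficient estimator nor experiments. The components must be functions of their view, which excludes sensor noise that cannot be removed. The dependent noise $n_{ij}$ of ShICA is covered because it belongs to the component.

## 6 Applications

The proofs for this section are in Appendix C.

**ShICA with nonlinear mixing.** Let $s_{ij}=c_j+n_{ij}$ in (1). The responses $c_j$ are real and nonconstant, $n_{ij}\sim\mathcal N(0,\Sigma_{ij})$ with $\Sigma_{ij}>0$, and all these variables are independent. Gaussian responses are normalized to unit variance. The others need not have any moments.

**Corollary 1.** *In this model, Assumptions 1 and 2 hold, the components are connected, and $\bar s_{ij}\equiv s_{ij}$. For $m\ge3$, statement 2 of Theorem 2 holds if and only if the sequences $(\Sigma_{ij})_i$ of the Gaussian responses are pairwise distinct. For $m=2$, it holds if and only if their products $(1+\Sigma_{1j})(1+\Sigma_{2j})$ are pairwise distinct.*

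The noise diversity condition of [1] therefore remains exact under nonlinear mixing, even against competing models that have no additive structure.

**Stationary time series.** Let $x(t)=f(s_1(t),\dots,s_p(t))$ for $t\in\mathbb Z$, where $f$ is measurable and injective and the $s_j$ are independent stationary real processes. Call a measurable map $w=(w_1,\dots,w_p)$ *separating* if $w(x(0))\equiv x(0)$ and the processes $w_l(x(\cdot))$ are independent and nontrivial.

**Corollary 2.** *Suppose there is a finite set $N$ of nonzero lags such that, for each $j$, the pair $(s_j(0),(s_j(\tau))_{\tau\in N})$ satisfies (R1) and the shared part of $s_j(0)$ in this pair is equivalent to $s_j(0)$. Then the following are equivalent.*

1. *Every separating map satisfies $w_{\pi(j)}(x(0))\equiv s_j(0)$ for all $j$, for some permutation $\pi$.*
2. *There are no $j\ne k$ and real functions $h_j,h_k$, with $h_j(s_j(0))\equiv s_j(0)$ and $h_k(s_k(0))\equiv s_k(0)$, such that $h_j(s_j(\cdot))$ and $h_k(s_k(\cdot))$ are Gaussian processes with the same law.*

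In this setting, the exclusion of quasi-Gaussian sources in [7] is replaced by an exact condition.

**Linear IVA.** Proposition 3 alone shows that the local condition of [4] is global. Assumption 1 is not needed here.

**Corollary 3.** *Let $x_i=A_is_i$, with $A_i$ invertible and with independent components whose entries are centered and have unit variance. Among such representations, the $A_i$ fail to be unique up to a signed permutation in each view exactly in the following case. There are $j\ne k$, a nonempty set $\alpha$ and signs $\epsilon_i$ such that $(s_{ij})_{i\in\alpha}$ and $(\epsilon_is_{ik})_{i\in\alpha}$ are Gaussian with the same law, each being independent of the rest of its component.*

## 7 Conclusion and Future work

For non-degenerate views, a repeated Gaussian factor is the only reason why the shared parts of two decompositions can lack a common refinement. For regular scalar components this gives an exact identifiability condition, under which recovery is stable. Since the features (2) are defined by the observed law, they suggest an estimator that solves an eigenvalue problem, regresses, and then performs linear separation. Its sample complexity is an open question.

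## A Proofs and Lemmas

All $\sigma$-algebras are taken modulo null sets. Lemmas 1–3 are in Appendix A.6 and do not depend on the theorems or propositions.

### A.1 Proof of Theorem 1

**(a)** By Lemma 1(a), both $s$ and $s'$ give decompositions of the pair $(x_i,x_{-i})$, which satisfies Assumption 1. Let $V_{in}$ be the canonical features of $x_i$ in this pair. Proposition 2 gives orthogonal splittings

$$V_{in}=\bigoplus_jV_{inj}=\bigoplus_lV'_{inl}.$$

The elements of $V_{inj}$ are functions of $s^j$, and those of $V'_{inl}$ are functions of $s'^l$. Proposition 3 therefore applies, under the original law of $x$, with $a=(i,n)$.

Let $z_{ijl}$, $g_{ij}$ and $g'_{il}$ list bases of $H_{injl}$, $G_{in}\cap V_{inj}$ and $G_{in}\cap V'_{inl}$ respectively, over all $n$. The spaces $(V_{inj})_n$ generate $\bar s_{ij}$, and the spaces $(V'_{inl})_n$ generate $\bar s'_{il}$. All claims now follow from Proposition 3(i). The common linear span in view $i$ is that of the $G_{in}$.

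**(b)** If every $G_{in}$ is zero, part (a) gives a common refinement. Otherwise apply Proposition 3(ii). Let $u_i$ list bases of the $D_{in}$, and let $v_i$ list bases of their orthogonal complements in the $V_{inj}$. Then $u$ and $v$ are independent and $\bar s_{ij}\equiv(u_i,v_i)$. So $u$ is a nontrivial Gaussian factor of component $j$. Its image under the $U_{in}$ is, in the same way, a Gaussian factor of component $k$. After centering, the two factors have the same law. Hence $s$ has Gaussian twins.

Conversely, let $u$ and $\tilde u$ be centered twins, with $\bar s_{ij}\equiv(u_i,v_i)$ and $\bar s_{ik}\equiv(\tilde u_i,\tilde v_i)$. Put

$$s'_{ij}=(u_i+\tilde u_i,\ v_i),\qquad s'_{ik}=(u_i-\tilde u_i,\ \tilde v_i),\qquad s'_{il}=\bar s_{il}\quad(l\ne j,k).$$

The Gaussian families $u+\tilde u$ and $u-\tilde u$ are independent, and $s'_i\equiv\bar x_i$. Thus $s'$ is a decomposition, and $\bar s'_{il}\equiv s'_{il}$ by Lemma 1(c).

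Under a common refinement, $\bar s_{ij}$ and $\bar s'_{ij}$ would be generated by subfamilies of one independent family. The corresponding conditional expectations would then commute. However, for a nonconstant entry $a$ of some $u_i$ and the matching entry $\tilde a$ of $\tilde u_i$,

$$\mathbb E\big[\mathbb E[\tilde a\mid\bar s_{ij}]\mid\bar s'_{ij}\big]=0,\qquad \mathbb E\big[\mathbb E[\tilde a\mid\bar s'_{ij}]\mid\bar s_{ij}\big]=a/2.\qquad\square$$

### A.2 Proof of Theorem 2

Let $u$ be a factor of component $j$, with complement $v$. Then $(u,v)$ is a decomposition of $s^j$, and so of each pair $(s_{ij},s^j_{-i})$. By Lemma 3(i) and Assumption 2,

$$\text{in every view, exactly one of } u_i,\ v_i \text{ is nontrivial.} \tag{3}$$

We first show that Assumption 3 is equivalent to the absence of Gaussian twins. A violation of Assumption 3 gives twins directly, by taking empty sequences outside $\alpha$.

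Conversely, let $u,\tilde u$ be twins in components $j,k$. Let $\alpha$ be the set of views in which $u_i$, and hence $\tilde u_i$, is nontrivial. By (3), $u_i\equiv\bar s_{ij}$ on $\alpha$ and $v_i\equiv\bar s_{ij}$ outside $\alpha$. The same holds for component $k$. By Lemma 3(ii), $u_i$ is equivalent to any one of its nonconstant entries. Choosing such an entry and the matching entry of $\tilde u_i$, for each $i\in\alpha$, gives a violation of Assumption 3.

Suppose that Assumption 3 holds. Theorem 1(b) gives a common refinement $z$ of $s$ and $s'$. Each $z^{jl}$ is a factor of component $j$, with complement $(z^{jl'})_{l'\ne l}$. By (3), for each $(i,j)$ exactly one $z_{ijl}$ is nontrivial. Call its index $\pi_i(j)$. Then $z_{ij\pi_i(j)}\equiv\bar s_{ij}$, which proves statement 2.

Now suppose that statement 2 holds. Put $z_{ijl}=\bar s_{ij}$ when $\pi_i(j)=l$, and let $z_{ijl}$ be constant otherwise. Each $z^{jl}$ is a function of $s^j$ and also of $s'^l$, so these families are mutually independent. They form a common refinement. Theorem 1(b) then excludes twins.

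The claims on the number of components follow by counting. Finally, for fixed $j$, the sets $\{i:\pi_i(j)=l\}$ index independent subfamilies of $(\bar s_{ij})_i$. If component $j$ is connected, only one of these sets is nonempty. $\square$

### A.3 Proof of Proposition 2

**The top eigenvalue is simple.** The operator $K$ is nonzero, compact and positive semidefinite, and its kernel is nonnegative. If $f$ is a top eigenfunction, then $\langle|f|,K|f|\rangle\ge\langle f,Kf\rangle$, so $|f|$ is one too.

Let $\psi\ge0$ be a top eigenfunction and let $A=\{\psi>0\}$. Then

$$0=\langle 1_{A^c},K\psi\rangle=\int(S^*1_{A^c})(S^*\psi)\,d\mu_Y.$$

For almost every $y$, the function $r(\cdot,y)$ therefore vanishes almost everywhere on $A$ or almost everywhere on $A^c$. So $1_A(X)\preceq Y$, and Assumption 1(b) gives $\mu_X(A)=1$.

Applying this to $|f|\pm f$ shows that every top eigenfunction is almost everywhere positive or almost everywhere negative. No two such functions are orthogonal, so the eigenvalue is simple. The operator $T$ is unitarily equivalent to $K/\|K\|$, and $E_0$ consists of the constants.

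**The eigenfunctions generate the shared part.** The closed span of the $E_n$ is the closure of $\{Sh/\psi:h\in L^2(\mu_Y)\}$. Hence $\bigvee_n\mathcal F_n$ is generated by the $L^2(\mu_Y)$-valued variable $\sqrt{r(X,\cdot)}/\psi(X)$. Normalizing this variable gives $\sqrt{r(X,\cdot)}$, which is equivalent to $\bar X$. Conversely, $\psi(X)\preceq\bar X$ because $\psi$ lies in the range of $S$. Thus

$$\bigvee_n\mathcal F_n=\sigma(\bar X). \tag{4}$$

**Tensor structure.** Each pair $(X_j,Y_j)$ satisfies Assumption 1. Let $K_j,\psi_j,T_j$ be the corresponding objects. By Lemma 1(d), $K$ equals $\bigotimes_jK_j$ on functions of $(X_1,\dots,X_p)$ and vanishes on their orthogonal complement. Therefore $\psi=\prod_j\psi_j(X_j)$, and the $X_j$ are also independent under $\tilde\mu$. Moreover, $E_n$ is spanned by the products $\prod_jf_j(X_j)$ in which $f_j$ is an eigenfunction of $T_j$ and the eigenvalues multiply to $\lambda_n$.

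In particular, every positive eigenvalue of $T_j$ is one of the $\lambda_n$. Let $E_{nj}\subset E_n$ be the eigenspace of $T_j$ for $\lambda_n$, which may be zero. Put $\mathcal F_{nj}=\sigma(E_{0j},\dots,E_{nj})$.

**Removing the products.** Every nonconstant $f_j$ has eigenvalue strictly less than one. So if a product in $E_n$ has at least two nonconstant factors, each of them has eigenvalue strictly greater than $\lambda_n$. Such a product is measurable with respect to $\bigvee_j\mathcal F_{n-1,j}$. For $n\ge1$, every other product belongs to some $E_{nj}$.

It follows that $\mathcal F_n=\bigvee_j\mathcal F_{nj}$, and that products of the first kind contribute nothing to (2). For $f\in E_{nj}$, independence gives $\mathbb E_{\tilde\mu}[f\mid\mathcal F_{n-1}]=\mathbb E_{\tilde\mu}[f\mid\mathcal F_{n-1,j}]$. Hence $V_n=\sum_jV_{nj}$, where

$$V_{nj}=\{f-\mathbb E_{\tilde\mu}[f\mid\mathcal F_{n-1,j}]:f\in E_{nj}\}.$$

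These spaces are centered and independent under $\tilde\mu$, so they are orthogonal. Finally, $\mathcal F_{nj}=\mathcal F_{n-1,j}\vee\sigma(V_{nj})$. By induction and by (4) applied to $(X_j,Y_j)$, the spaces $(V_{nj})_n$ generate $\sigma(\bar X_j)$. $\square$

### A.4 Proof of Proposition 3

Independence and Gaussianity can be checked on finite subfamilies, and the subspaces and maps in the statement will be defined separately in each $V_a$. We may therefore work with finitely many indices $a$.

Let $V$ be the external orthogonal sum of the $V_a$. Define a random vector $Z\in V$ by requiring that $\langle Z,f\rangle$ be the random variable $f$, for each $f\in V_a$. Let $P_j$ and $Q_l$ be the orthogonal projections onto $\bigoplus_aV_{aj}$ and $\bigoplus_aV'_{al}$. The vectors $P_jZ$ are independent, and so are the vectors $Q_lZ$.

Put $H=\bigoplus_{j,l}(\operatorname{ran}P_j\cap\operatorname{ran}Q_l)$ and $G=H^\perp=\bigoplus_aG_a$. Both are invariant under all $P_j$ and $Q_l$, which gives the splittings in (i).

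Every commutator $[P_j,Q_l]$ vanishes on $H$. Conversely, if they all vanish at $v$, then $P_jQ_lv\in\operatorname{ran}P_j\cap\operatorname{ran}Q_l$, and so $v=\sum_{j,l}P_jQ_lv\in H$. Since the commutators are skew-symmetric,

$$G=\sum_{j,l}\operatorname{ran}[P_j,Q_l]. \tag{5}$$

**(i)** Let $W$ be an independent standard Gaussian vector in $V$. Because both splittings are orthogonal, $Z+W$ has independent blocks in both. Its density is smooth and positive. Its log-density $L$ is therefore a sum of smooth functions of the $P_jz$, and also a sum of smooth functions of the $Q_lz$.

Let $\Theta$ be the third derivative of $L$ at any point. Each $P_j$ and each $Q_l$ can be moved from one argument of $\Theta$ to another. For $P=P_j$, $Q=Q_l$ and $u,v,w\in V$,

$$\Theta(PQu,v,w)=\Theta(Qu,Pv,w)=\Theta(u,Pv,Qw)=\Theta(Pu,v,Qw)=\Theta(QPu,v,w).$$

By (5), $\Theta$ vanishes whenever one of its arguments lies in $G$.

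The Hessian of $L$ commutes with all the projections, so it preserves $H$ and $G$. Hence $L(z)=L_G(z_G)+L_H(z_H)$, with $L_G$ quadratic. Thus $Z_G+W_G$ is Gaussian and independent of $Z_H+W_H$. Dividing the characteristic function by that of $W$ shows that $Z_G$ is Gaussian and independent of $Z_H$.

It remains to separate the $pq$ blocks of $Z_H$. The groups with different $j$ are independent. Within a group, the blocks are functions of different $Q_lZ$, so they are independent too.

**(ii)** If $G\ne0$, then (5) shows that $B=P_kQ_lP_j\ne0$ for some $l$ and some $j\ne k$. Fix these indices once, for all larger finite sets of indices $a$. Both $B$ and $B^\top$ vanish on $H$. Let $B=U(B^\top B)^{1/2}$ be the polar decomposition. The partial isometry $U$ maps

$$D=\operatorname{ran}B^\top\subset G\cap\operatorname{ran}P_j\quad\text{onto}\quad \operatorname{ran}B\subset G\cap\operatorname{ran}P_k.$$

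Since $B$ acts separately on each $V_a$, this defines $D_a$ and $U_a$.

Let $\Gamma$ be the covariance of $Z_G$, extended by zero on $H$. By independence it commutes with all $P_j$ and $Q_l$, and hence with $B$, $B^\top$ and $U$. So $D$ and $UD$ are $\Gamma$-invariant, and

$$\langle Uf,\Gamma Uf'\rangle=\langle f,\Gamma f'\rangle\qquad(f,f'\in D).$$

By invariance, $Z_D$ is uncorrelated with the rest of the Gaussian vector $Z_G$. Together with (i), this makes $Z_D$ independent of $Z_{D^\perp}$. The same argument applies to $UD$. $\square$

### A.5 Proof of Theorem 3

Choose $[0,1]$-valued variables $e_{ij}\equiv\bar s_{ij}$. Let $\pi^n_i(j)$ minimize $\|e_{ij}-\mathbb E[e_{ij}\mid y^n_{il}]\|_2$ over $l$. It suffices to show that this minimum tends to zero, since continuous functions of $e_{ij}$ are dense in $L^2(\sigma(e_{ij}))$. We show that every subsequence has a further subsequence along which it does. The method is to extract an exact decomposition of slightly enlarged views.

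**Encoding the estimates.** Let $r_i$ and $r^n_i$ be the density ratios of $(x_i,x_{-i})$ under $\mu$ and $\mu^n$. By Lemma 1(d), we may take $r_i^n=\prod_lr^n_{il}$, where $r^n_{il}(a,b)$ depends on $a$ only through $w^n_{il}(a)$. Choose finite versions with $\int r^n_{il}(a,b)\,\mu^n_i(da)=1$ for every $b$.

We have $r^n_i\to r_i$ in probability under $\mu_i\otimes\mu_{-i}$. To see this, let $\rho^n$ and $\rho$ be densities of $\mu_i^n\otimes\mu^n_{-i}$ and $\mu_i\otimes\mu_{-i}$ with respect to a common measure. Then $\rho^n\to\rho$ and $r^n_i\rho^n\to r_i\rho$ in $L^1$, and

$$|r_i^n-r_i|\rho^n\le|r^n_i\rho^n-r_i\rho|+r_i|\rho-\rho^n|.$$

Integrating over $\{r_i\le R\}$ and then letting $R$ grow proves the claim.

Along a subsequence, $r^n_i(\cdot,b)\to r_i(\cdot,b)$ in $\mu_i$-probability for all $b$ in a set of full measure. Choose points $b_{i1},b_{i2},\dots$ of that set so that the $r_i(\cdot,b_{ik})$ are dense, in $L^1(\mu_i)$, among the corresponding $r_i(\cdot,b)$. Then

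$$\bar x_i\preceq\big(r_i(x_i,b_{ik})\big)_{k\ge1}. \tag{6}$$

Put $u^n_{il}=(r^n_{il}(x_i,b_{ik}))_k\in[0,\infty)^{\mathbb N}$, which is a function of $y^n_{il}$. By Markov's inequality, each coordinate exceeds $R$ with probability at most $1/R+\|\mu^n-\mu\|_{TV}$. These variables are therefore tight.

**Passing to the limit.** Give each view space a Polish topology. Along a further subsequence, the law of $(x_i,u^n_i)$ converges weakly to some $\mu_i(da)\kappa_i(a,du)$, for every $i$.

Under $\bigotimes_i\mu_i$, these $m$ pairs are independent, so they converge jointly to the product of their limits. The law of $x$ is fixed. By approximation in $L^1$, the convergence therefore extends to test functions $h(x)\chi(u)$ with $h$ integrable and $\chi$ bounded and continuous.

Absorb the density from Assumption 1(a) into $h$. Under $\mu$, the pair $(x,u^n)$ then converges, against the same kind of test function, to

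$$(x,u)\sim\mu(dx)\prod_i\kappa_i(x_i,du_i).$$

In particular, $(\varphi(x),u^n)\to(\varphi(x),u)$ in law for every measurable real $\varphi$.

The columns of $u^n$ are independent under $\mu^n$, and $\mu^n\to\mu$ in total variation. So the columns of $u$ are independent. Also, $\prod_lu_{il,k}=r_i(x_i,b_{ik})$ almost surely, and (6) gives $\bar x_i\preceq u_i$.

Consider the enlarged views $\tilde x_i=(x_i,u_i)$. The conditional law of $\tilde x_{-i}$ given $\tilde x_i$ is a function of $\bar x_i$. Hence both $s$ and $u$ are decompositions of $\tilde x$, and $\tilde x$ satisfies Assumption 1 by Lemma 1(e).

By Theorem 2, $e_{ij}\preceq u_{il}$ for some $l$. Given $\varepsilon>0$, choose a bounded continuous $\chi$ with $\|e_{ij}-\chi(u_{il})\|_2<\varepsilon$. Convergence in law gives $\|e_{ij}-\chi(u^n_{il})\|_2<\varepsilon$ for large $n$. This proves the first claim.

**Bijectivity.** Suppose that some $l$ lies outside the range of $\pi_i^n$ along a subsequence. Every bounded function of $\bar x_i\equiv(e_{ij})_j$ is then approximated in $L^2$ by uniformly bounded functions of $(y^n_{il'})_{l'\ne l}$. That family is asymptotically independent of $y^n_{il}$ in total variation. Hence

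$$\mathbb E[\varphi(\bar x_i)\mid y^n_{il}]\to\mathbb E\varphi(\bar x_i)\quad\text{in } L^1$$

for bounded $\varphi$, and by truncation for integrable $\varphi$. Apply this to $r_i(x_i,b)$, which for almost every $b$ is a function of $\bar x_i$ with mean one. Dominated convergence gives

$$\int\mathbb E\,\big|\mathbb E[r_i(x_i,b)\mid y^n_{il}]-1\big|\,\mu_{-i}(db)\to0.$$

So the law of $(y^n_{il},x_{-i})$ approaches the product of its marginals, contrary to the hypothesis. Thus $\pi_i^n$ is eventually onto, and hence a permutation. $\square$

### A.6 Lemmas

**Lemma 1.** *Let $s$ be a decomposition of $x$.*

- *(a) Given $s$, the views are independent and the law of $x_i$ depends only on $s_i$. In particular, $(s_{ij},s^j_{-i})_j$ is a decomposition of the pair $(x_i,x_{-i})$.*
- *(b) $\bar x_i\equiv(\bar s_{ij})_j$.*
- *(c) If $s_{ij}\preceq\bar x_i$, then $\bar s_{ij}\equiv s_{ij}$.*
- *(d) Under Assumption 1(a), the density ratio of $(x_i,x_{-i})$ exists and is the product of those of the pairs $(s_{ij},s^j_{-i})$.*
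- *(e) Assumption 1 holds for $x$ if and only if it holds for every $s^j$.*

*Proof.* (a) For bounded $h_i$, conditional independence lets us replace one factor at a time:

$$\mathbb E\prod_ih_i(x_i)=\mathbb E\prod_i\mathbb E[h_i(x_i)\mid s_i].$$

Each $h_i$ may contain an arbitrary bounded function of $s_i$ as a factor, so this identifies the conditional law of $x$ given $s$.

(b) By (a), the conditional laws of $x_{-i}$ and of $s_{-i}$ given $x_i$ determine each other. The latter is the product measure $\bigotimes_j\bar s_{ij}$.

(c) For bounded $h$, part (b) and independence give $h(s_{ij})=\mathbb E[h(s_{ij})\mid(\bar s_{ik})_k]=\mathbb E[h(s_{ij})\mid\bar s_{ij}]$.

(d) A law dominated by a product measure is dominated by the product of its own marginals. This property passes to functions of the separate coordinates, so all the ratios exist. By independence, the ratio of $(s_i,s_{-i})$ is the stated product. By (a), the law of $x$ and the product of the laws of $x_i$ and $x_{-i}$ arise from the corresponding laws for $s$ through the same kernel. Since $s$ is a function of $x$, the ratio is unchanged.

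(e) The forward implication is immediate. For the converse, the argument of (d), with all $m$ marginals, gives Assumption 1(a). The square-integrable functions of $x_i$ that are determined by $x_{-i}$ are the fixed points of $h\mapsto\mathbb E[\mathbb E[h\mid x_{-i}]\mid x_i]$. This operator has its range in the functions of $s_i$. On those functions it is the tensor product of the analogous positive semidefinite contractions for the components. Its fixed space is the tensor product of their fixed spaces, and so consists of the constants. $\square$

**Lemma 2.** *Let $t$ take values in an open interval $I$, with an almost everywhere positive density. Let $\beta$ be nonconstant and locally absolutely continuous on $I$. Then $\beta(t)$ is not discrete, and every real function of $t$ that is independent of $\beta(t)$ is discrete.*

*Proof.* We use two classical facts [24]. The function $\beta$ maps null sets to null sets, and Lebesgue-almost every level set of $\beta$ is countable.

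For any null Borel set $C$ we have $\mathbb P(\beta(t)\notin C)>0$. Otherwise $\beta^{-1}(C^c)$ would be null, and so would $\beta(I)\setminus C$, although $\beta(I)$ is a nondegenerate interval. Taking $C$ countable proves the first claim.

Now choose $C$ so that all level sets outside $C$ are countable. With positive probability, the conditional law of $t$ given $\beta(t)$ is discrete. A function of $t$ that is independent of $\beta(t)$ has conditional law equal to its law, so it is discrete. $\square$

**Lemma 3.** *Let $(t,Y)$ be a regular pair satisfying Assumption 1. Let $(u_1,u_2)$ and $(v_1,v_2)$ be the two components of a decomposition of this pair, with $(u_1,v_1)\equiv\bar t$.*

- *(i) At least one of $u_1$ and $v_1$ is trivial.*
- *(ii) If $(u_1,u_2)$ is Gaussian, the entries of $u_1$ span a space of dimension at most one, modulo constants.*

*Proof.* Under (R3), both claims are immediate. Two independent nontrivial variables take at least four joint values, and a nontrivial Gaussian variable takes infinitely many.

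Assume (R1) or (R2). By Lemma 1(c), $\bar u_1\equiv u_1$. So a nontrivial $u_1$ is not independent of $u_2$, and likewise for $v$.

(i) We show that if $u_1$ is nontrivial, then $\beta(t)\preceq u_1$ for some nonconstant, locally absolutely continuous $\beta$. The same then holds for $v_1$, and Lemma 2 forbids two such functions from being independent.

Under (R2), take $\beta(t)=\mathbb P(u_2\in B\mid t)=\mathbb P(u_2\in B\mid u_1)$ for a suitable $B$.

Under (R1), let $\phi$ be the density. The density ratio $r$ factors as $r_ur_v$ by Lemma 1(d). Draw two copies of $Y$ that have the same value of $v_2$ and are conditionally independent given that value. Their values of $u_2$ are then independent. For almost every outcome $(y,y')$ and almost every $t$,

$$\frac{r(t,y)}{r(t,y')}=\frac{r_u(u_1,u_2(y))}{r_u(u_1,u_2(y'))}. \tag{7}$$

The left side is a constant multiple of $\phi(t,y)/\phi(t,y')$, so it is locally Lipschitz in $t$. If it were constant for almost every $(y,y')$, then $u_1$ would be independent of $u_2$. Hence (7) supplies the required $\beta$ for a set of pairs $(y,y')$ of positive probability.

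(ii) Suppose that the dimension is at least two.

Under (R2), choose an entry $b$ of $u_2$ that is correlated with $u_1$, and put $\ell=\mathbb E[b\mid u_1]$. The residual $b-\ell$ is Gaussian, and its variance is positive by Assumption 1(b). So $\beta(t)=\mathbb P(b\le0\mid t)$ is a strictly monotone function of $\ell$. The span of $u_1$ contains a nonconstant Gaussian variable independent of $\ell$. This contradicts Lemma 2.

Under (R1), the conditional laws of $u_1$ given $Y=y$ are, for almost every $y$, Gaussian and translates of one another. They are equivalent to the law of $u_1$, since $r>0$. Choose such $y,y'$ for which (7) holds and is nonconstant, and let $\ell$ be its logarithm. Then $\ell$ is locally Lipschitz in $t$, and it is the log-likelihood ratio of the two conditional laws.

By the Cameron–Martin theorem [25], the log-likelihood ratio of an equivalent translate of a Gaussian law lies in the closed affine span of the coordinates, in $L^2$ of that law. Work under the conditional law given $Y=y'$. The variable $t$ still has a positive density, and the span of $u_1$ still has dimension at least two. That span contains a nonconstant Gaussian variable independent of $\ell$, which again contradicts Lemma 2. $\square$

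## B Counterexamples without non-degeneracy

We prove Proposition 1.

**Only condition (a) holds.** Let $x_1=x_2=(b_1,b_2)$, where $b_1,b_2$ are independent fair bits. Both $(b_1,b_2)$ and $(b_1,b_1\oplus b_2)$ define decompositions, and neither has a nontrivial Gaussian factor. The variable $b_2$ is independent of each coordinate of the second decomposition. So there is no common refinement.

**Only condition (b) holds.** Let $\mathbb S$ be the compact metrizable dual of the discrete group $\mathbb Q$. Define $\iota:\mathbb R\to\mathbb S$ by $\iota(t)(\omega)=e^{\mathrm i\omega t}$. Take two independent components of the form $(\theta,\theta+\iota(\zeta))$, where $\theta$ is Haar distributed and $\zeta$ is an independent standard Gaussian variable.

Within one component, consider the self-adjoint operator that conditions on the second view and then on the first. It multiplies the character indexed by $\omega\in\mathbb Q$ by $e^{-\omega^2}$. Its only fixed points are constants, and the same is true for the product of the two components. So condition (b) holds. The multipliers are nonzero, so each entry is equivalent to its shared part.

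The closed linear span of the first view of a centered, nontrivial Gaussian factor would be a nonzero invariant subspace of this operator. It would therefore contain an eigenfunction. All eigenfunctions are bounded, so no such factor exists.

The rational rotation $\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}$ acts as an automorphism of $\mathbb S^2$ and commutes with $\iota$. Applied to both views, it preserves their joint law and gives a second decomposition. In each view, every new coordinate is independent of every old coordinate, because the two corresponding linear forms are linearly independent over $\mathbb Q$. So there is no common refinement. By Theorem 1, condition (a) must fail. $\square$

## C Proofs for the applications

**Corollary 1.** Each $s^j$ has a smooth positive density, which gives Assumption 1 and (R1). The posterior laws of $c_j$ given $s_{ij}=t$ are distinct exponential tilts of one measure. They remain distinct after convolution with a Gaussian. Hence $\bar s_{ij}\equiv s_{ij}$, and any two entries of $s^j$ are dependent. This gives Assumption 2 and connectedness.

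Suppose that $(h_i(s_{ij}))_i$ is Gaussian, with $h_i(s_{ij})\equiv s_{ij}$. Put $a=1/\Sigma_{1j}$, $b=1/\Sigma_{2j}$ and

$$\Lambda(w)=\log\mathbb E\exp\big(wc_j-\tfrac12(a+b)c_j^2\big).$$

This function is smooth and $\Lambda''>0$. Density ratios are invariant under coordinatewise bijections. Computing the ratio of the first two entries in both coordinate systems gives, almost everywhere,

$$\Lambda(at_1+bt_2)=\gamma\,h_1(t_1)h_2(t_2)+k_1(t_1)+k_2(t_2),$$

for some $\gamma\ne0$ and measurable $k_1,k_2$. Taking a difference in each variable removes $k_1,k_2$ and shows that $h_1,h_2$ have smooth versions. Differentiating gives

$$ab\,\Lambda''(at_1+bt_2)=\gamma\,h_1'(t_1)h_2'(t_2).$$

So $\log\Lambda''$ is affine, and $h_1'(t)$ is proportional to $e^{\kappa t}$ for some $\kappa$. If $\kappa\ne0$, then $h_1$ is bounded on one side and $h_1(s_{1j})$ cannot be Gaussian. Hence $\Lambda$ is quadratic, $c_j$ is Gaussian, and $h_1,h_2$ are affine. The same argument applies to every pair of views.

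Assumption 3 therefore fails exactly when two Gaussian responses give the same correlation matrix up to signs. The correlations equal $[(1+\Sigma_{ij})(1+\Sigma_{i'j})]^{-1/2}$ for $i\ne i'$ and are positive, so the two matrices must be equal. For $m=2$ this is equality of the stated products. For $m\ge3$ the pairwise products determine each $1+\Sigma_{ij}$. Theorem 2 completes the proof. $\square$

**Corollary 2.** If statement 2 fails, replacing the two Gaussian processes by their sum and difference gives a separating map that violates statement 1.

Conversely, let $w$ be separating. Both $s$ and $w(x)$ decompose the pair $(x(0),(x(\tau))_{\tau\in N})$, which satisfies Assumption 1. By Lemma 1(b) and (c), all their entries at time $0$ are equivalent to their shared parts.

Let $V_n$ be the canonical features of $x(0)$, and put $V_{(t,n)}=\{h(x(t)):h\in V_n\}$. Use the same inner product and the same two splittings at every time. By stationarity and Proposition 2, the summands generate $s_j(t)$ and $w_l(x(t))$. Apply Proposition 3 with $a=(t,n)$.

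If every $G_a$ vanishes, the processes have a common refinement. By Lemma 3(i), each $s_j(0)$ has exactly one nontrivial piece. So each $w_l(x(0))$ is equivalent to a group of the $s_j(0)$. These $p$ groups are disjoint and nonempty, which gives the permutation.

Otherwise, Proposition 3(ii) gives nontrivial Gaussian factors of two sources, with the same law after centering. They are defined by the same functions at every time. By Lemma 3, at time $0$ each factor is equivalent to its whole source and to any one of its nonconstant entries. Matching entries give functions $h_j,h_k$ that violate statement 2. $\square$

**Corollary 3.** Let $V_i$ be the linear span of the entries of $x_i$, with the covariance inner product. Two representations give two orthogonal splittings of $V_i$ into lines. Apply Proposition 3 with $a=i$.

If every $G_i$ vanishes, the two sets of lines coincide in each view. The mixing matrices then agree up to signed permutations. Otherwise, let $\alpha=\{i:D_i\ne0\}$. For $i\in\alpha$, the space $D_i$ is spanned by $s_{ij}$ and $U_is_{ij}=\epsilon_is_{ik}$ for a sign $\epsilon_i$. Proposition 3(ii) gives the stated Gaussian blocks.

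Conversely, rotating two such blocks by $45^\circ$ in every view of $\alpha$ preserves independence and unit variances. The resulting mixing matrices are not signed permutations of the original ones. $\square$
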